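# Marginalized DAG Relations up to *c* Further Observations: A Model of Optimal Size for Every Fixed *c*

Claude

*Autonomous unpublished manuscript*

#### Abstract

Consider a DAG with $n$ observed variables and any number of hidden and selection variables. The *deficiency* of a triplet $(X;Y|Z)$ over the observed variables is the least number of hidden variables, taken from a prescribed set, whose addition to $Z$ separates $X$ from $Y$. The known models for marginalized DAGs represent the triplets of deficiency zero. For every fixed $c$ we construct, in deterministic polynomial time, a graphical model of $O(n^{c+2})$ bits which gives the deficiency of any triplet, or reports that it exceeds $c$, in time $O(n^{c+2})$. We prove that $\Omega(n^{c+2})$ bits are necessary in the worst case. For fixed $c\ge1$ the model retains $O(n^{c+1})$ hidden variables, and this order is also optimal. For growing $c$, with $1\le c\le n/2$, the optimal size is $\binom nc$ up to a factor polynomial in $n$.

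## 1 Introduction

This paper concerns the information that a DAG carries about a subset $S$ of its variables, and the space needed to keep that information once the other variables are hidden. The main theorem of Paz [12] states that the independency relation of a DAG, marginalized over $S$, is represented by a generalized annotated graph. That model is *compact* (it takes polynomial space) and *decidable* (a triplet is tested in polynomial time). The best bounds for this task come from mixed graphs: the latent projections of Verma and Pearl [17, 1991], the ancestral graphs of Richardson and Spirtes [13, 2002], and the models of Koster [6, 2002], Wermuth [18, 2011] and Sadeghi [14, 2013]. They take $O(n^2)$ bits and $O(n^2)$ time per test, where $n=|S|$, and the last four also allow selection variables. Meek and Sadeghi [10, 2026] give a recent general treatment.

These models tell whether $X$ is independent of $Y$ given $Z$. When it is not, they do not tell whether one further measurement would make it so, or whether a hundred would be needed. We call the required number the *deficiency* of the triplet. It has observable consequences. If the deficiency is $k$ and the hidden variables have at most $d$ states, then the table of $X$ and $Y$ given any value of $Z$ is a mixture of at most $d^k$ product tables; see Zjawin, Wolfe and Spekkens [19, 2021] for constraints of this kind. With the whole DAG at hand, the deficiency is a minimum cut, as shown by Acid and de Campos [1, 1996] and Tian, Paz and Pearl [15, 1998]; see also van der Zander, Liśkiewicz and Textor [16, 2019]. The DAG, however, may be arbitrarily large compared with $n$.

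Our main result (Theorem 1) extends the theorem of Paz from deficiency zero to deficiency at most $c$. For each fixed $c$ we obtain a compact and decidable model of $O(n^{c+2})$ bits, whatever the number of hidden and selection variables. Theorem 2 shows that no representation of any kind can have a smaller order of size. Theorem 3 shows that no compact model exists when $c$ is unrestricted. For $c=0$ our bounds are those of ancestral graphs. For $c\ge1$ we know of no earlier bound in terms of $n$.

The closest work is on cuts in a single graph. Kratsch and Wahlström [7, 2020] proved that polynomially many vertices suffice to cover a minimum cut for every choice of terminals. He, Li and Wahlström [4, 2021] improved the bound for directed cuts in acyclic graphs by ordering the vertices. Cuts of bounded size were studied by Chalermsook et al. [3, 2021], and deterministic constructions appear in Koana and Kumabe [5, 2026] and in [2, 2026]. These theorems do not apply directly to a DAG relation, because the moral graph, including its edges between hidden vertices, changes with the triplet. Indeed, our lower bounds show that the exponent must grow with $c$. We use the matroid method of [7] and the ordering idea of [4], and indicate where. What is new is the decomposition into cones, the linear bound for cuts that need $c$ cones, and the matching lower bounds.

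## 2 Preliminaries

### 2.1 Definitions and notations

Let $D=(V,E)$ be a DAG, with $V$ partitioned into *observed* vertices $S$, *selection* vertices $C$ and *hidden* vertices $H$. The vertices of $C$ are always conditioned on. A set $M\subseteq H$ of *measurable* vertices is given. The basic case is $C=\emptyset$, $M=H$. We put $n=|S|\ge2$ and let $c$ be an integer with $0\le c\le n/2$.

The *family* $\mathrm{fa}(v)$ consists of $v$ and its parents. $\mathrm{An}(Q)$ is the set of ancestors of $Q$, including $Q$. A *triplet* $t=(X;Y|Z)$ consists of disjoint subsets of $S$ with $X,Y\neq\emptyset$, and $v(t)=X\cup Y\cup Z$.

**Definition 1** A *completion* of $t$ is a set $W\subseteq M$ such that $X$ and $Y$ are d-separated in $D$ by $Z\cup C\cup W$. The *deficiency* $\kappa(t)$ is the least size of a completion, or $\infty$ if there is none. We write $\mathcal R_c(D)=\{t:\kappa(t)\le c\}$.

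For $C=\emptyset$, the relation $\mathcal R_0(D)$ is the marginalized relation of [12].

### 2.2 DAG-model

We use the criterion of Lauritzen et al. [8, 1990]: a set $Q$ d-separates $X$ from $Y$ iff it separates them in the moral graph of $\mathrm{An}(X\cup Y\cup Q)$. In the moral graph of an ancestral set, two vertices are adjacent iff they lie in the family of some member of the set.

Let $G_t$ be the moral graph of $\mathrm{An}(v(t)\cup C)$ with $Z\cup C$ deleted. The following lemma is known [1, 15].

**Lemma 1** A subset of $M\cap V(G_t)$ that separates $X$ from $Y$ in $G_t$ is a completion of $t$. Conversely, if $W$ is a completion, then $W\cap V(G_t)$ separates $X$ from $Y$ in $G_t$.

*Proof:* Conditioning on a subset of $V(G_t)$ does not change the ancestral set, which gives the first claim. Conditioning on an arbitrary $W$ can only add vertices and edges to the moral graph, which gives the second. □

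### 2.3 Networks

A *network* is an undirected graph $\Gamma$ with a set $T$ of *terminals*. Let $A,B\subseteq T$ be disjoint. An *$A$–$B$ path* joins $A$ to $B$ and has no terminal in its interior. An *$(A,B)$-cut* is a set of nonterminals meeting every $A$–$B$ path.

For a set $K$ of nonterminals, $\lambda_K(A,B)$ is the least size of an $(A,B)$-cut contained in $K$, or $\infty$ if there is none. A vertex of $K$ is *essential* for $(A,B)$ if $\lambda_K(A,B)\le c$ and the vertex lies in every minimum $(A,B)$-cut in $K$.

The *torso* $\Gamma^K$ has vertex set $T\cup K$. Two of its vertices are adjacent if $\Gamma$ has a path between them whose interior avoids $T\cup K$. After deleting any subset of $T\cup K$, two remaining vertices of $T\cup K$ are connected in $\Gamma^K$ iff they are connected in $\Gamma$.

Besides Menger's theorem we need two published results.

**Gammoids** (Mason [9, 1972]; see also [7]). In a digraph with $r$ designated sources, call a vertex set $I$ *linked* if there are $|I|$ vertex-disjoint paths from sources to $I$, paths of length zero being allowed. One can assign a vector of $\mathbb R^r$ to each vertex so that a set is linked iff its vectors are linearly independent.

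**Sparse certificates** (Nagamochi and Ibaraki [11, 1992]). Given a simple graph on $m$ vertices and $k\ge1$, one can find in linear time a spanning subgraph with at most $km$ edges and the following property. Any two vertices joined by $j\le k$ internally disjoint paths in the graph are joined by $j$ such paths in the subgraph.

It follows that the ends of an omitted edge are joined by $k$ internally disjoint paths in the subgraph. For if the maximum number there were $j<k$, the omitted edge would give $j+1$ paths in the graph, and hence in the subgraph.

## 3 Deriving a Model for the Triplets of Deficiency at Most $c$

### 3.1 Preliminary reduction to networks

For $s\in S\cup C$, the *cone* $H(s)$ is the set of hidden vertices that have a directed path to $s$ on which every vertex except $s$ is hidden. For $P\subseteq S$ put
$$H_P=\bigcup_{s\in P\cup C}H(s).$$
We shall often use the following property.

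> (∗) A hidden parent of a vertex of $H(s)\cup\{s\}$ belongs to $H(s)$.

For a triplet $t$ let $U=U(t)=S\cap\mathrm{An}(v(t)\cup C)$. Following a directed path to its first vertex outside $H$ shows that
$$\mathrm{An}(v(t)\cup C)=U\cup C\cup H_U,\qquad V(G_t)=(U\setminus Z)\cup H_U .$$
Thus any $k$ hidden vertices of $G_t$ lie in $H_P$ for some $P\subseteq U$ with $|P|\le k$. We build one network for each $P$, which serves all triplets with $P\subseteq U(t)$.

For each $s\in S$ take a new vertex $s^\circ$. Write $Q^\circ=\{s^\circ:s\in Q\}$, and let $T=S\cup S^\circ$. Given $P$, put $R(s)=\{s\}\cup(H(s)\setminus H_P)$. The network $\Gamma_P$ has terminals $T$, nonterminals $H_P$, and the following edges.

- (E1) Two vertices of $S\cup H_P$ are adjacent if they lie in $\mathrm{fa}(v)$ for some $v\in H_P\cup C$.
- (E2) $s^\circ$ is adjacent to $u\in S\cup H_P$ if $u\in\mathrm{fa}(v)$ for some $v\in R(s)$.
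- (E3) Distinct vertices $s_1^\circ,s_2^\circ$ are adjacent if $R(s_1)\cap R(s_2)\ne\emptyset$.

Let $T(t)=(U\setminus Z)\cup U^\circ$, and let $\Gamma_P(t)$ be $\Gamma_P$ with the terminals outside $T(t)$ deleted.

**Lemma 2** Let $P\subseteq U(t)$ and $W\subseteq H_P$. Then $W$ separates $X$ from $Y$ in $G_t$ iff it does so in $\Gamma_P(t)$.

*Proof:* Put $I=(U\setminus Z)\cup(H_P\setminus W)$ and $O=H_U\setminus H_P$. The vertex set of $G_t-W$ is $I\cup O$, and that of $\Gamma_P(t)-W$ is $I\cup U^\circ$. Since $X\cup Y\subseteq I$, it suffices to show that two vertices of $I$ are connected in one graph iff they are connected in the other.

For $s\in U$, let $F(s)$ be the set of vertices of $G_t-W$ that lie in $\mathrm{fa}(v)$ for some $v\in R(s)$. We claim that $F(s)$ is empty or connected in $G_t-W$. Each of these families contributes a clique. If $h\in R(s)\setminus\{s\}$, take a directed path $h=v_0\to\dots\to v_m=s$ in $H(s)\cup\{s\}$. By (∗), no $v_i$ is in $H_P$, since $h$ is not. So for $i<m$ the vertex $v_i$ belongs to $R(s)\cap O$, and it is common to the cliques of $v_i$ and $v_{i+1}$. This proves the claim.

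Every neighbor of $s^\circ$ in $I$ lies in $F(s)$. If $s_1^\circ$ and $s_2^\circ$ are adjacent, then $F(s_1)$ and $F(s_2)$ share a vertex of $O$. An edge of type (E1) inside $I$ is an edge of $G_t$. Hence vertices of $I$ that are connected in $\Gamma_P(t)-W$ are connected in $G_t-W$.

For the converse it is enough to consider a path of $G_t-W$ with both ends in $I$ and interior in $O$. Each of its edges lies in $\mathrm{fa}(v)$ for some $v\in U\cup C\cup H_U$.

Suppose that some such $v$ is in $H_P\cup C$. Then $\mathrm{fa}(v)$ avoids $O$ by (∗), so the path is a single edge, of type (E1).

Otherwise each such $v$ is in $R(s)$ for some $s\in U$, and we label the edge with that $s$. By (∗), an interior vertex of the path belongs to $R(s)$ for the labels $s$ of both its edges. So consecutive labels are equal, or their copies are adjacent by (E3). The two ends of the path are adjacent to the copies of the first and last labels by (E2). Hence the ends are connected in $\Gamma_P(t)-W$. □

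### 3.2 Procedure for constructing the model

For every $P\subseteq S$ with $|P|\le c$ we select a small set $K_P\subseteq M_P:=M\cap H_P$. There are about $n^{c-1}$ sets with $|P|<c$, and for each we can afford quadratically many vertices. For the $\binom nc$ sets with $|P|=c$ we need a linear bound. In this section cuts are taken in $\Gamma_P$, and $r=2(c+1)n$.

#### 3.2.1 A property of essential vertices

Given $K\subseteq M_P$, form a digraph as follows. It has $c+1$ sources for every terminal, hence $r$ sources in all. It also has the vertices of $K$, and a copy $u'$ of each $u\in K$. If a terminal is adjacent to $u\in K$ in $\Gamma_P^K$, each of its sources has arcs to $u$ and $u'$. If $w\in K$ is adjacent to $u\in K$ in $\Gamma_P^K$, then $w$ has arcs to $u$ and $u'$. There are no other arcs.

Fix vectors representing the linked sets of this digraph, and let $x_u\in\mathbb R^r$ be the vector of $u'$.

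For an $(A,B)$-cut $W\subseteq K$, let $\rho(A)$ be the set of vertices of $K\setminus W$ reachable from $A$ in $\Gamma_P^K-W$ by a path with no interior terminal. Define $\rho(B)$ likewise. Since $W$ is a cut, $\rho(A)\cap\rho(B)=\emptyset$.

The next lemma is the argument of Kratsch and Wahlström [7], adapted to terminals that cannot be cut.

**Lemma 3** Let $v\in K$ be essential for $(A,B)$, and let $W$ be a minimum $(A,B)$-cut in $K$. There are linear functionals $\varphi,\psi$ on $\mathbb R^r$, both nonzero at $x_v$, such that for all $u\in K$,
$$\varphi(x_u)\ne0\ \Rightarrow\ u\in W\cup\rho(A),\qquad \psi(x_u)\neq0\ \Rightarrow\ u\in W\cup\rho(B).$$

*Proof:* By symmetry it suffices to construct $\varphi$. Let $k=|W|\le c$. We first show that there are $k+1$ disjoint paths from the sources of $A$ to $W\cup\{v'\}$.

If not, Menger's theorem gives a set $Q$ with $|Q|\le k$ that meets every such path. Each terminal has a source outside $Q$, its sources have the same out-neighbors, and no arc enters a source. So we may remove all sources from $Q$.

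Every $A$–$B$ path in the torso has an initial segment ending in $W$, and that segment must meet $Q\cap K$. Thus $Q\cap K$ is an $(A,B)$-cut. Since $|Q|\le k$, it follows that $Q$ is a minimum cut in $K$, so $v\in Q$. By minimality, some $A$–$B$ path meets $Q$ only in $v$. Its initial segment up to $v$, with $v$ replaced by $v'$, avoids $Q$. This is a contradiction.

Let $J$ consist of $W$ and all sources of the terminals outside $A$. By what we have shown, $J\cup\{v'\}$ is linked. Choose $\varphi$ vanishing on the vectors of $J$ with $\varphi(x_v)\ne0$.

If $\varphi(x_u)\neq0$, then $J\cup\{u'\}$ is linked. In the corresponding system of paths, the path to $u'$ avoids $J$. It therefore starts at a source of $A$ and avoids $W$. Hence $u\in W\cup\rho(A)$. □

#### 3.2.2 The construction of $K_P$ when $|P|<c$

**Lemma 4** Let $|P|<c$. In time $n^{O(c)}|V|^{O(1)}$ one can find $K_P\subseteq M_P$ with $|K_P|\le cr^2$ such that, for all disjoint $A,B\subseteq T$,
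$$\min\{\lambda_{K_P}(A,B),\,c+1\}=\min\{\lambda_{M_P}(A,B),\,c+1\}.\tag{1}$$

*Proof:* Start with $K=M_P$, and delete single vertices as long as (1) remains true for $K$.

By Menger's theorem, $\lambda_K(A,B)\ge j$ iff there are $j$ $A$–$B$ paths, repetitions allowed, such that no vertex of $K$ lies on two of them. Hence $\min\{\lambda_K(A,B),c+1\}$ is the maximum of the same expression over subsets of $A$ and $B$ of size at most $c+1$. It therefore suffices to check (1) for $|A|,|B|\le c+1$, which takes $n^{O(c)}$ flow computations.

When the deletions stop, every $v\in K$ is essential for some pair. Choose a minimum cut $W_v$ for that pair, and functionals $\varphi_v,\psi_v$ as in Lemma 3. Because $\rho(A)\cap\rho(B)=\emptyset$, the product $\varphi_v(x_u)\psi_v(x_u)$ vanishes for $u\notin W_v$. It is nonzero for $u=v$.

Choose $v_1,v_2,\dots,v_m\in K$ successively, each outside the cuts $W_{v_i}$ of the earlier ones, until no choice is left. Each cut has at most $c$ vertices, so $m\ge|K|/c$. The $m\times m$ matrix with entries
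$$\varphi_{v_i}(x_{v_j})\,\psi_{v_i}(x_{v_j})=(\varphi_{v_i}\otimes\psi_{v_i})(x_{v_j}\otimes x_{v_j})$$
is triangular with nonzero diagonal. Its rank is at most $\dim(\mathbb R^r\otimes\mathbb R^r)=r^2$. Thus $|K|\le cr^2$. □

Lemma 4 is a version of the cut-covering lemma of [7]. It uses nothing about $D$, whereas the next lemma depends on the structure of cones.

#### 3.2.3 The construction of $K_P$ when $|P|=c$

**Definition 2** Let $|P|=c$. A pair $(A,B)$ is *critical* for $P$ if:

1. $P^\circ\subseteq A\cup B$ and $\lambda_{M_P}(A,B)=c$;
2. every minimum $(A,B)$-cut in $M_P$ is contained in $\bigcup_{p\in P}H(p)$ and has exactly one vertex in each $H(p)$, $p\in P$.

**Lemma 5** Let $|P|=c$. In time $|V|^{O(1)}$ one can find $K_P\subseteq M_P$ with $|K_P|\le cr$ such that $\lambda_{K_P}(A,B)=c$ for every critical pair $(A,B)$.

*Proof:* As in [4], we use a reverse topological order: order $H$ so that each vertex precedes its proper ancestors.

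Start with $K=M_P$. *Mark* a vertex $v\in K$ if there is $p\in P$ with $v\in H(p)$ such that $x_v$ is outside the span of
$$\{x_u:\ u\in K\cap H(p),\ u\text{ precedes }v\}.$$
If some vertex of $K$ is unmarked, delete one such vertex, recompute the digraph and the marks, and repeat.

The rank of a set of vectors $x_u$ is the maximum number of disjoint paths from the sources to the corresponding copies $u'$. So the marks are found by flow computations, and the vectors themselves are never computed. For each $p$, the vertices marked on account of $p$ have linearly independent vectors. The final set therefore has at most $cr$ vertices.

It remains to show that each deletion preserves $\lambda_K(A,B)=c$ for a critical pair. Assume that this equality holds for the current $K$. It suffices to prove that a vertex $v$ which is essential for $(A,B)$ is marked.

Let $W$ be a minimum $(A,B)$-cut in $K$. It is also minimum in $M_P$, so $W\cap H(p)=\{v\}$ for some $p\in P$. By symmetry assume $p^\circ\in A$.

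Let $u\in K\cap H(p)$ precede $v$. Then $u$ is not an ancestor of $v$. A directed path from $u$ to $p$ in $H(p)\cup\{p\}$ therefore avoids $v$, and so it avoids $W$. With $p$ replaced by $p^\circ$ it is a path of $\Gamma_P$, by (E1) and (E2), and it has no interior terminal. Hence $u\in\rho(A)$, and so $u\notin W\cup\rho(B)$.

The functional $\psi$ of Lemma 3 thus vanishes at all these vectors $x_u$, but not at $x_v$. So $v$ is marked. □

#### 3.2.4 Definition of the model

For $|P|=c$ let $G_P$ be the torso $\Gamma_P^{K_P}$. For $|P|<c$ let $G_P$ be the same torso, except that its subgraph induced on $K_P$ is replaced by a sparse certificate with $k=c+1$.

The ends of an omitted edge are joined by $c+1$ internally disjoint paths inside $K_P$. Deleting any terminals and at most $c$ vertices of $K_P$ therefore leaves the same components in $G_P$ as in the torso. Together with Lemma 2 this gives the following.

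**Corollary 1** Let $P\subseteq U(t)$, $|P|\le c$, and let $W\subseteq K_P$, $|W|\le c$. Let $G_P(t)$ be $G_P$ with the terminals outside $T(t)$ deleted. Then $W$ separates $X$ from $Y$ in $G_P(t)$ iff it does so in $\Gamma_P(t)$, and this holds iff it does so in $G_t$.

The model $\mathcal A_c(D)$ consists of the ancestor relation of $D$ restricted to $S$, the set $S\cap\mathrm{An}(C)$, and the *elements* $(P,G_P)$ for all $P\subseteq S$ with $|P|\le c$.

#### 3.2.5 An example

Let $S=\{x,y,z\}$, $C=\emptyset$, $H=\{a,b,w\}$, $M=\{w\}$ and $c=1$. The arcs of $D$ are
$$x\leftarrow a\to w\leftarrow b\to z,\qquad w\to y .$$
For $P=\{y\}$ we have $H_P=H$ and $K_P=\{w\}$. The graph $G_P$ consists of a triangle on $x^\circ,z^\circ,w$ and the edges $wy^\circ$, $xx^\circ$, $yy^\circ$, $zz^\circ$.

### 3.3 A semantics for the model

#### 3.3.1 The deficiency test

Input: $\mathcal A_c(D)$ and a triplet $t=(X;Y|Z)$.

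1. Compute $U(t)$ and $T(t)$.
2. For each element $(P,G_P)$ with $P\subseteq U(t)$, let $\mu_P$ be the least size of a subset of $K_P$ that separates $X$ from $Y$ in $G_P(t)$. Put $\mu_P=c+1$ if there is no such subset of size at most $c$.
3. Output the least of the numbers $\mu_P$.

#### 3.3.2 An example (continued)

For $t=(x;y|\emptyset)$, the terminals $z,z^\circ$ are deleted from $G_{\{y\}}$, and $w$ separates $x$ from $y$. Here $\kappa(t)=1$.

For $t=(x;\{y,z\}|\emptyset)$, the path $x,x^\circ,z^\circ,z$ remains. Here $\kappa(t)=\infty$: measuring $w$ closes the trail from $x$ to $y$ but opens the trail from $x$ to $z$.

If the arcs at $w$ are replaced by $a\to y\leftarrow b$, then $\mathcal R_0(D)$ is unchanged, but $(x;y|\emptyset)$ has infinite deficiency. So the marginalized relation does not determine $\mathcal R_1(D)$.

#### 3.3.3 Correctness – Main Theorem

**Theorem 1** Let $D$ be a DAG with $n\ge2$ observed vertices and arbitrary sets $C$, $H$ and $M\subseteq H$. Let $0\le c\le n/2$, and put $\beta=(c+1)^6n^2\binom nc$.

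1. For every triplet $t$, the deficiency test outputs $\min\{\kappa(t),c+1\}$.
2. $\mathcal A_c(D)$ takes $O(\beta)$ bits, and the test takes $O((c+1)\beta)$ steps. Both quantities are $O(n^{c+2})$.
3. The set $K^*=\bigcup_PK_P$ contains a minimum completion of every $t\in\mathcal R_c(D)$. Its size is $O\big(c^5n\binom nc\big)$, which is $O(n^{c+1})$.
4. $\mathcal A_c(D)$ and $K^*$ can be constructed deterministically in time $n^{O(c)}|V|^{O(1)}$.

All the implied constants are absolute.

*Proof:* If $\mu_P\le c$, the set found in step 2 is a completion, by Corollary 1 and Lemma 1. So the output is at least $\min\{\kappa(t),c+1\}$. It is never more than $c+1$.

Now let $\kappa(t)=k\le c$. By Lemma 1, a minimum completion lies in $H_U$ and separates $X$ from $Y$ in $G_t$. Among all pairs $(W,P)$ in which $W$ is a minimum completion, $P\subseteq U$ and $W\subseteq H_P$, choose one with $|P|$ least. Then $|P|\le k$.

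By Lemma 2, $W$ separates $X$ from $Y$ in $\Gamma_P(t)$. Let $A$ be the set of terminals connected to $X$ in $\Gamma_P(t)-W$, and let $B=T(t)\setminus A$. Then $X\subseteq A$, $Y\subseteq B$, and $W$ is an $(A,B)$-cut.

Every path from $X$ to $Y$ in $\Gamma_P(t)$ contains an $A$–$B$ path. Hence every $(A,B)$-cut in $M_P$ separates $X$ from $Y$ in $\Gamma_P(t)$, and is a completion by Lemmas 2 and 1. It follows that $\lambda_{M_P}(A,B)=k$, and that every minimum $(A,B)$-cut in $M_P$ is a minimum completion.

If $|P|<c$, Lemma 4 shows that $K_P$ contains such a cut.

If $|P|=c$, then $k=c$, and we claim that $(A,B)$ is critical. We have $P^\circ\subseteq U^\circ\subseteq A\cup B$. Let $W'$ be any minimum $(A,B)$-cut in $M_P$. By the choice of $P$, the set $W'$ is not contained in $H_{P\setminus\{p\}}$ for any $p\in P$. So for each $p$ it has a vertex in $H(p)$ that lies in no other cone of $P$. These $c$ vertices are distinct, so they make up all of $W'$. This proves the claim, and Lemma 5 shows that $K_P$ contains an $(A,B)$-cut of size $k$.

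In both cases $K_P$ contains a minimum completion, and $\mu_P\le k$ by Corollary 1. This proves part 1 and the first assertion of part 3.

We turn to the size. There are $\binom nc$ elements with $|P|=c$. Each has at most $2n+cr$ vertices, and its adjacency matrix takes $O((c+1)^4n^2)$ bits.

Since $c\le n/2$, the number of elements with $|P|<c$ is
$$\sum_{j<c}\binom nj\le\frac{2c^2}{n}\binom nc .$$
Each of them has $|K_P|=O(c^3n^2)$. The rows of its adjacency matrix that belong to terminals take $O(c^3n^3)$ bits. Its at most $(c+1)|K_P|$ other edges are stored as a list, in $O(c^4n^2\log n)$ bits. Such an element therefore takes $O(c^4n^3)$ bits. The remaining data take $O(n^2)$ bits, so the total is $O(\beta)$.

The same count gives
$$|K^*|\le\Big(cr+\frac{2c^2}{n}\,cr^2\Big)\binom nc=O\Big(c^5n\binom nc\Big).$$

Each $\mu_P$ is found by at most $c+1$ searches for an augmenting path, with capacity one on the vertices of $K_P$ and unlimited capacity elsewhere. So the test takes $O((c+1)\beta)$ steps. The bounds in powers of $n$ follow because $\binom nc\le n^c/c!$ and $(c+1)^7/c!$ is bounded.

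Finally, part 4 follows from Lemmas 4 and 5, since there are at most $(n+1)^c$ elements. □

**Remark 1** If the names of the vertices of each $K_P$ are also stored, at $O(\log|V|)$ bits each, the test returns a minimum completion whenever $\kappa(t)\le c$.

## 4 Lower Bounds and Final Comments

### 4.1 Space requirements for fixed $c$

A *representation of level $c$* is any assignment of binary strings to DAGs with observed set $S$ such that the string determines $\mathcal R_c(D)$. No limit is placed on computation time. If $2^m$ different relations $\mathcal R_c(D)$ occur, then some string has at least $m$ bits.

The constructions below use only the basic case $C=\emptyset$, $M=H$. A *link* to a set $Q$ is a group of $c+1$ new hidden vertices without parents, each having exactly $Q$ as its set of children. A set of at most $c$ vertices misses some member of every link.

**Theorem 2** Let $n\ge c+2$ and $q=\lfloor n/(c+2)\rfloor$.

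1. Every representation of level $c$ uses at least $q^{c+2}$ bits for some DAG.
2. If $c\ge1$, there is a DAG in which any set containing a minimum completion of every triplet of $\mathcal R_c(D)$ has at least $q^{c+1}$ vertices.

Hence, for fixed $c$, the size $O(n^{c+2})$ in Theorem 1 is optimal, and for fixed $c\ge 1$ so is the bound $O(n^{c+1})$ on $|K^*|$.

*Proof:* Take disjoint sets $S_0,\dots,S_{c+1}\subseteq S$ of size $q$, and any $\mathcal F\subseteq S_0\times\dots\times S_{c+1}$. Put $w(s_0)=s_0$ for $s_0\in S_0$. Build a DAG as follows.

- For $1\le j\le c$ and each $(s_0,\dots,s_j)\in S_0\times\dots\times S_j$, add a hidden vertex $w(s_0,\dots,s_j)$ with an arc to $s_j$. Add also a link to $\{w(s_0,\dots,s_{j-1}),\,w(s_0,\dots,s_j)\}$.
- For each $(s_0,\dots,s_{c+1})\in\mathcal F$, add a link to $\{w(s_0,\dots,s_c),\,s_{c+1}\}$.

Observed vertices have no children. Fix $\sigma=(s_0,\dots,s_{c+1})\in S_0\times\dots\times S_{c+1}$, and write
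$$t=(s_0;\{s_1,\dots,s_{c+1}\}\,|\,\emptyset),\qquad w_j=w(s_0,\dots,s_j)\quad(0\le j\le c).$$
We claim that $\kappa(t)>c$ if $\sigma\in\mathcal F$, and that otherwise $\{w_1,\dots,w_c\}$ is the only completion of size at most $c$.

Let $W$ be a completion with $|W|\le c$. For $1\le j\le c$ choose $\ell_j\notin W$ in the link to $\{w_{j-1},w_j\}$. All the $w_j$ are in $G_t$, and $\ell_j,\ell_{j+1}$ are both parents of $w_j$. So $G_t$ contains the path
$$s_0,\ \ell_1,\ \dots,\ \ell_j,\ w_j,\ s_j .$$
By Lemma 1 it meets $W$, which forces $w_j\in W$. Hence $W=\{w_1,\dots,w_c\}$.

If $\sigma\in\mathcal F$, choose also $\ell_{c+1}\notin W$ in the link to $\{w_c,s_{c+1}\}$. The path $s_0,\ell_1,\dots,\ell_{c+1},s_{c+1}$ of $G_t$ avoids $W$, a contradiction. So $\kappa(t)>c$ in this case.

Suppose $\sigma\notin\mathcal F$. Let $Q$ consist of $s_0$ and all members of links that have a child among $w_0,\dots,w_c$. A child of such a link that is not among $w_0,\dots,w_c$ has one of two forms:

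- $w(s_0,\dots,s_j,s)$ with $j<c$ and $s\ne s_{j+1}$;
- a vertex $s\in S_{c+1}$ with $(s_0,\dots,s_c,s)\in\mathcal F$, so that $s\neq s_{c+1}$.

Neither is an ancestor of $v(t)$. Therefore, if the family of a vertex of $G_t$ meets $Q$, it is a single link vertex or one of $\mathrm{fa}(w_0),\dots,\mathrm{fa}(w_c)$. All these families lie in $Q\cup\{w_1,\dots,w_c\}$. So $\{w_1,\dots,w_c\}$ separates $Q$ from the rest of $G_t$, and it is a completion. The claim is proved.

Thus $\mathcal R_c(D)$ determines $\mathcal F$, for which there are $2^{q^{c+2}}$ choices. This proves part 1. For part 2 take $\mathcal F=\emptyset$. Each of the $q^{c+1}$ vertices $w(s_0,\dots,s_c)$ then lies in the unique minimum completion of a triplet of $\mathcal R_c(D)$. □

### 4.2 Space requirements for growing $c$

When $c$ is comparable with $n$, a different construction gives a better bound.

**Theorem 3** Let $n\ge4$ and $1\le c\le n/2$. Every representation of level $c$ uses at least $\binom{n-2}{c}\ge\frac16\binom nc$ bits for some DAG. In particular, the size of $\mathcal A_c(D)$ is within a factor $O(c^6n^2)$ of the worst-case optimum, and storing all deficiencies takes $\Omega(2^n/\sqrt n)$ bits in the worst case.

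*Proof:* Let $S=\{x,y,z_1,\dots,z_{n-2}\}$, and let $\mathcal F=\{\sigma_1,\dots,\sigma_m\}$ be any family of $c$-element subsets of $\{1,\dots,n-2\}$.

For $1\le j\le m$, let $\Lambda_{i,j}$ consist of one new hidden vertex if $i\in\sigma_j$, and of two otherwise. Put $\Lambda_{i,m+1}=\{z_i\}$. Add all arcs from $\Lambda_{i,j}$ to $\Lambda_{i,j+1}$. For $0\le j\le m$ add a link $L_j$ to $\bigcup_i\Lambda_{i,j+1}$, giving $L_0$ the additional child $x$ and $L_m$ the additional child $y$.

For a $c$-element set $\sigma$ let $t=(x;y\,|\,\{z_i:i\in\sigma\})$. The vertices of $G_t$ are $x$, $y$, all link vertices, and the layers
$$\Lambda_j=\bigcup_{i\in\sigma}\Lambda_{i,j}\qquad(1\le j\le m).$$
We have $|\Lambda_j|=c+|\sigma\setminus\sigma_j|$.

Each layer $\Lambda_j$ separates $x$ from $y$ in $G_t$. Indeed, no family meets both of the sets
$$\{x\}\cup\bigcup_{k<j}L_k\cup\bigcup_{k<j}\Lambda_k\qquad\text{and}\qquad\{y\}\cup\bigcup_{k\ge j}L_k\cup\bigcup_{j<k\le m}\Lambda_k .$$

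On the other hand, every vertex of $\Lambda_j$ is adjacent in $G_t$ to all of $L_{j-1}$, which are its parents, and to all of $L_j$, with which it shares a child. A set of at most $c$ vertices that contains no whole layer therefore misses a path running from $x$ through $L_0,\Lambda_1,L_1,\dots,\Lambda_m,L_m$ to $y$.

By Lemma 1, $\kappa(t)\le c$ iff some layer has exactly $c$ vertices, that is, iff $\sigma\in\mathcal F$. So $\mathcal R_c(D)$ determines $\mathcal F$, and $\binom{n-2}c$ bits are needed. Finally,
$$\binom{n-2}c\Big/\binom nc=\frac{(n-c)(n-c-1)}{n(n-1)}\ge\frac16 ,$$
and the last assertion is the case $c=\lfloor n/2\rfloor$. □

### 4.3 Open problems

Our lower bounds concern space only. We do not know whether, for fixed $c$, a model of optimal size can be tested in time $n^{O(1)}$ with an exponent independent of $c$. For growing $c$, the polynomial factor between Theorems 1 and 3 remains to be determined. We also do not know the complexity of deciding whether two DAGs have the same relation $\mathcal R_c$ for a fixed $c\ge1$.
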